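# DIMENSION-FREE GAUSSIAN TAILS FOR LOG-CONCAVE DENSITIES ON $\mathbb R^p$ WITH A CONVEX POLYNOMIAL EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study densities proportional to $\exp(-s(x))$ on all of $\mathbb R^p$, where $s$ is a convex polynomial of degree at most $2d$. We show that every such density is subgaussian with variance proxy $d(d+1)/2$ times its own covariance, whatever the dimension and the coefficients. This constant is optimal, even for sos-convex $s$. It also controls the lower tail of every square-integrable convex function in terms of its variance. In isotropic position we deduce a log-Sobolev constant $O(d^2+\log^2 p)$. Combined with a theorem from a 2026 preprint, our tail bound gives the optimal order $O(d^2)$. These bounds apply to the max-likelihood log sos-concave estimator on $\mathbb R^p$ for any data not contained in a hyperplane. The method also shows that unit balls of finite-dimensional subspaces of $L_q$ and of the Schatten classes, $2\le q<\infty$, are subgaussian with variance proxy $O(q)$ times their covariance.

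## 1. Introduction and Motivation

Suppose that we fit data $\{x_i\}_{i=1}^n\subset\mathbb R^p$ by maximum likelihood over the probability measures

$$\mu_s(dx)=\frac{\exp(-s(x))\,dx}{\int_{\mathbb R^p}\exp(-s(t))\,dt},\qquad s\text{ a convex polynomial of degree at most }2d. \tag{1}$$

Hu, Cytrynbaum and Choe proposed this model, with $s$ sos-convex, as a smooth and tractable substitute for the log-concave estimator of Cule et al. (2010). Their algorithm estimates gradients by MCMC, and their case for its efficiency rests on log-concavity.

Log-concavity alone gives only exponential tails, and it gives no log-Sobolev inequality. Gaussian measures, the case $d=1$, are much better behaved. We ask which of these two pictures describes the family (1). A useful answer must be uniform in the dimension. It must also be uniform in the coefficients, since these are chosen by the data.

We show that the Gaussian picture is the right one. If $X\sim\mu_s$ has mean $m$ and covariance $\Sigma$, then

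$$\log\mathbb E\,e^{\theta^T(X-m)}\le\frac{\kappa_d}{2}\,\theta^T\Sigma\theta\quad(\theta\in\mathbb R^p),\qquad \kappa_d=\frac{d(d+1)}2, \tag{2}$$

and $\kappa_d$ cannot be lowered. We assume no symmetry, product structure or lower bound on the Hessian. We do need the support to be all of $\mathbb R^p$, as the example $s(x)=x$ on a half-line shows.

Theorem 4.1 contains (2), a lower tail bound for convex functions, and Gaussian moment growth for polynomials. Theorem 4.4 gives the log-Sobolev inequality. Its dimension-free form uses the theorem of OpenAI (2026), conjectured by Bizeul (2023), that subgaussian log-concave measures satisfy a log-Sobolev inequality. That theorem takes subgaussianity as a hypothesis, and (2) supplies it. In particular, the family (1) satisfies the Poincaré inequality conjectured by Kannan et al. (1995), with constant $O(d^2)\|\Sigma\|$.

For general log-concave measures, Klartag (2023) proved the Poincaré bound $O(\log p)\|\Sigma\|$, but no bound valid for that whole class can give Gaussian tails. Bobkov and Ledoux (2000) prove concentration for uniformly convex potentials, with constants that depend on a modulus of convexity rather than on the covariance. Subgaussianity at the scale of the covariance is known for the balls of $\ell_q^p$, $q\ge2$ (Barthe et al. 2005), as is Gaussian isoperimetry (Latała and Wojtaszczyk 2008). Both proofs use independent coordinates. Corollary 4.5 covers all subspaces of $L_q$ and of the Schatten classes. For earlier work on variance bounds in Schatten balls, see Dadoun et al. (2023).

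For Gaussian measures, a lower tail bound in terms of the variance is due to Paouris and Valettas (2018). For polynomials of degree $k$ under a general log-concave measure, the $L^r$ norm grows like $r^k$ (Bourgain 1991, Carbery and Wright 2001). In the family (1) we obtain $r^{k/2}$.

The proof uses the stochastic control representation of entropy (Föllmer 1985, Boué and Dupuis 1998). Borell (2000) and Lehec (2013) used this representation to prove functional inequalities by combining drifts, and we borrow that idea. Our observation is that for the family (1), the control cost is itself a convex polynomial of degree at most $2d$ on a Hilbert space. Restricting it to a line leaves a problem about polynomials in one variable, in which $p$ no longer appears.

## 2. Convexity and Quadratic Growth

A polynomial is *sos-convex* if its Hessian $H_s(x)$ factors as $W(x)^TW(x)$ for a polynomial matrix $W$. Such polynomials are convex, and our upper bounds use only convexity. For a differentiable convex function $s$, write

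$$D_s(y,x)=s(y)-s(x)-\nabla s(x)^T(y-x).$$

Convexity gives $D_s(x+\tau w,x)\le\tau D_s(x+w,x)$ for $0<\tau<1$. We will need a factor of order $\tau^2$.

**Definition 2.1 (Quadratic Growth).** *Let $\kappa\ge1$. A differentiable convex function $s:\mathbb R^p\to\mathbb R$ belongs to $\mathcal G_\kappa$ if, for all $x,w\in\mathbb R^p$ and $0<\tau<1$,*

$$D_s(x+\tau w,x)\le\frac{\kappa\tau^2}{1-\tau}\,D_s(x+w,x). \tag{2.1}$$

**Lemma 2.2.** *A convex $C^2$ function $s$ belongs to $\mathcal G_\kappa$ if and only if*

$$w^TH_s(x)w\le2\kappa\,D_s(x+w,x)\qquad\text{for all }x,w. \tag{2.2}$$

*Proof.* Dividing (2.1) by $\tau^2$ and letting $\tau\to0$ gives (2.2).

Conversely, let $\varphi(t)=D_s(x+tw,x)$. Then $\varphi(0)=\varphi'(0)=0$, and $\varphi,\varphi'\ge0$ on $[0,1]$. Applying (2.2) at $x+tw$ with increment $(1-t)w$ gives

$$(1-t)^2\varphi''(t)\le2\kappa\big(\varphi(1)-\varphi(t)-(1-t)\varphi'(t)\big)\le2\kappa\varphi(1).$$

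Therefore

$$\varphi(\tau)=\int_0^\tau(\tau-t)\varphi''(t)\,dt\le2\kappa\varphi(1)\big(-\tau-\log(1-\tau)\big)\le\frac{\kappa\tau^2}{1-\tau}\varphi(1).\qquad\square$$

**Proposition 2.3.** *Every convex polynomial of degree at most $2d$ belongs to $\mathcal G_{\kappa_d}$. There is a univariate sos-convex polynomial of degree at most $2d$ with $s''(0)=2\kappa_dD_s(1,0)>0$.*

*Proof.* Fix $x,w$ and put $r(t)=w^TH_s(x+tw)w$. By Taylor's formula, (2.2) with $\kappa=\kappa_d$ reads

$$r(0)\le d(d+1)\int_0^1(1-t)\,r(t)\,dt. \tag{2.3}$$

The polynomial $r$ is nonnegative on $\mathbb R$, so it is a sum of squares of polynomials of degree at most $d-1$. It therefore suffices to treat $r=a^2$ with $\deg a\le d-1$.

The Jacobi polynomials $P_j(t)=P_j^{(0,1)}(1-2t)$ satisfy

$$P_j(0)=1,\qquad\int_0^1(1-t)P_i(t)P_j(t)\,dt=\frac{\delta_{ij}}{2j+2}.$$

Writing $a=\sum_{j<d}c_jP_j$, Cauchy-Schwarz gives

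$$a(0)^2\le\sum_{j<d}(2j+2)\cdot\sum_{j<d}\frac{c_j^2}{2j+2}=d(d+1)\int_0^1(1-t)a(t)^2\,dt.$$

This proves (2.3). Equality holds for $c_j=2j+2$, and any $s$ with $s''=a^2$ is then the required example. $\square$

**Lemma 2.4 (Closure).**

*(i) The class $\mathcal G_\kappa$ contains the convex quadratics. It is closed under nonnegative linear combinations and under composition with affine maps.*

*(ii) Suppose that $\Phi(x,z)$ belongs to $\mathcal G_\kappa$ and that $V(x)=\min_z\Phi(x,z)$ is attained for every $x$. Then $V\in\mathcal G_\kappa$.*

*Proof.* Part (i) is immediate from (2.1).

For (ii), let $z_x$ be a minimizer, so that $\nabla_z\Phi(x,z_x)=0$. The convex function $V$ lies below $\Phi(\cdot,z_x)$ and touches it at $x$. Hence $V$ is differentiable at $x$, with $\nabla V(x)=\nabla_x\Phi(x,z_x)$. It follows that

$$D_V(y,x)=\min_zD_\Phi\big((y,z),(x,z_x)\big),$$

with the minimum attained at $z_y$. Now apply (2.1) for $\Phi$ on the segment from $(x,z_x)$ to $(x+w,z_{x+w})$. $\square$

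## 3. The Entropy Interpolation Problem

We use the notation $\mu_s$ of (1) for any convex $s:\mathbb R^p\to\mathbb R$ with $e^{-s}$ integrable. Such an $s$ satisfies $s(x)\ge a|x|-b$ for some $a>0$ and $b\in\mathbb R$. We write $\mathrm{KL}(\nu\|\mu)$ for relative entropy, and we identify a random vector with its law in this notation.

Given a measure $\nu$, we want to move from $\mu_s$ toward $\nu$ along straight lines while spending as little entropy as possible. Along an optimal transport, log-concavity bounds the cost of a fraction $\tau$ of the way by $\tau\,\mathrm{KL}(\nu\|\mu_s)$. A different coupling achieves order $\tau^2$.

**Theorem 3.1 (Interpolation).** *Let $s\in\mathcal G_\kappa$ with $e^{-s}$ integrable, and let $\mu=\mu_s$. Let $\nu$ be a probability measure with finite second moment and $\mathrm{KL}(\nu\|\mu)<\infty$. Then there is a coupling $X\sim\mu$, $Y\sim\nu$ such that $X_\tau=(1-\tau)X+\tau Y$ satisfies*

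$$\mathrm{KL}(X_\tau\|\mu)\le\frac{\kappa\tau^2}{1-\tau}\,\mathrm{KL}(\nu\|\mu)\qquad(0<\tau<1). \tag{3.1}$$

Fix $T>0$ and let $\gamma_T=N(0,TI)$. On a filtered probability space carrying a Brownian motion $B$ in $\mathbb R^p$, a *drift* is a progressively measurable process $u$ with $\|u\|^2:=\mathbb E\int_0^T|u_t|^2dt<\infty$. Put

$$X^u=B_T+\int_0^Tu_t\,dt.$$

We use the following known result.

**Theorem 3.2 (Föllmer (1985); see Lehec (2013)).**

*(i) Every drift satisfies $\mathrm{KL}(X^u\|\gamma_T)\le\frac12\|u\|^2$.*

*(ii) If $\mathrm{KL}(\nu\|\gamma_T)<\infty$, then some filtered probability space carries a Brownian motion and a drift $v$ with $X^v\sim\nu$ and $\mathrm{KL}(\nu\|\gamma_T)=\frac12\|v\|^2$.*

We prove Theorem 3.1 first under a regularity assumption, which we then remove.

3.1. **The Regular Case.** Suppose that $d\mu=Z^{-1}e^{-V}d\gamma_T$, where $V\in\mathcal G_\kappa$ is bounded below and $\nabla V$ is $L$-Lipschitz. Since $d\mu/d\gamma_T$ is bounded, we have $\mathrm{KL}(\nu\|\gamma_T)<\infty$. We work on the space given by Theorem 3.2(ii) and set $Y=X^v$. Define

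$$F(u)=\mathbb E\,V(X^u)+\tfrac12\|u\|^2+\log Z.$$

This is finite because $V$ grows at most quadratically. By Theorem 3.2,

$$0\le\mathrm{KL}(X^u\|\mu)\le F(u)\ \text{ for every drift }u,\qquad F(v)=\mathrm{KL}(\nu\|\mu). \tag{3.2}$$

*A drift of zero cost.* Let

$$\Psi(t,x)=-\log\mathbb E\,e^{-V(x+B_{T-t})}.$$

This function is continuous for $t\le T$ and smooth for $t<T$. It satisfies

$$\partial_t\Psi+\tfrac12\Delta\Psi=\tfrac12|\nabla\Psi|^2,\qquad\Psi(T,\cdot)=V,\qquad\Psi(0,0)=-\log Z.$$

By Prékopa's theorem, $\Psi(t,\cdot)$ is convex. The function $L|x|^2/2-\Psi(t,x)$ is also convex in $x$, because an average of log-convex functions is log-convex. Thus $\nabla\Psi(t,\cdot)$ is $L$-Lipschitz. Moreover $\nabla\Psi(t,0)$ is bounded in $t$, since $\Psi$ is convex in $x$ and bounded on $[0,T]\times\{|x|\le1\}$.

The equation $d\xi_t=dB_t-\nabla\Psi(t,\xi_t)\,dt$, $\xi_0=0$, therefore has a strong solution on our probability space, and $u_t^*=-\nabla\Psi(t,\xi_t)$ is a drift. Itô's formula gives

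$$V(\xi_T)=\Psi(0,0)-\int_0^T(u_t^*)^T dB_t-\frac12\int_0^T|u_t^*|^2dt.$$

Taking expectations yields $F(u^*)=0$. By (3.2), $X:=X^{u^*}$ has law $\mu$, and $u^*$ minimizes $F$.

*The cost along a line.* Put $h=v-u^*$ and $W=\int_0^Th_t\,dt=Y-X$. Since $\nabla V$ grows at most linearly, $t\mapsto F(u^*+th)$ can be differentiated under the expectation. Its derivative vanishes at $0$, so

$$\mathbb E\,\nabla V(X)^TW+\mathbb E\int_0^T(u_t^*)^Th_t\,dt=0.$$

Together with $F(u^*)=0$, this gives the identity

$$F(u^*+\tau h)=\mathbb E\,D_V(X+\tau W,X)+\frac{\tau^2}2\|h\|^2\qquad(\tau\in\mathbb R). \tag{3.3}$$

Now $X_\tau=X^{u^*+\tau h}$. For $0<\tau<1$, we combine (3.2), (3.3) and (2.1) to get

$$\mathrm{KL}(X_\tau\|\mu)\le F(u^*+\tau h)\le\frac{\kappa\tau^2}{1-\tau}F(u^*+h)=\frac{\kappa\tau^2}{1-\tau}\mathrm{KL}(\nu\|\mu).$$

3.2. **The General Case.** Consider the Moreau envelopes

$$V_j(x)=\min_z\Big\{s(z)+\frac j2|x-z|^2\Big\},\qquad j=1,2,\dots$$

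They belong to $\mathcal G_\kappa$ by Lemma 2.4, have $j$-Lipschitz gradients, and increase pointwise to $s$. They also satisfy $V_j(x)\ge a|x|-b-a^2/2$.

Let $\mu_j$ have density $M_j^{-1}\exp(-V_j(x)-|x|^2/(2j))$, and let $M=\int e^{-s}$. By dominated convergence, $M_j\to M$ and $\mu_j\to\mu$ in total variation. Since $V_j\le s$,

$$\mathrm{KL}(\nu\|\mu_j)\le\mathrm{KL}(\nu\|\mu)+\frac1{2j}\int|x|^2d\nu+\log\frac{M_j}M=\mathrm{KL}(\nu\|\mu)+o(1).$$

The regular case with $T=j$ gives a coupling of $\mu_j$ and $\nu$ that satisfies (3.1) with $\mu_j$ in place of $\mu$. These couplings are tight, so a subsequence converges weakly to a coupling of $\mu$ and $\nu$. Relative entropy is jointly lower semicontinuous under weak convergence, so the limit satisfies (3.1) for every $\tau$. This proves Theorem 3.1. $\square$

## 4. Tail Properties and Log-Sobolev Inequalities

From now on, $C$ denotes a universal constant that may change from line to line. We will use the standard inequality

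$$\mathbb E_\rho\,g\le\mathrm{KL}(\rho\|\mu)+\log\mathbb E_\mu e^g, \tag{4.1}$$

valid for $\rho$-integrable $g$.

**Theorem 4.1.** *Let $s\in\mathcal G_\kappa$ with $e^{-s}$ integrable, and let $X\sim\mu=\mu_s$ have mean $m$ and covariance $\Sigma$.*

*(i) For every convex $f:\mathbb R^p\to\mathbb R$ in $L^2(\mu)$,*

$$\log\mathbb E\,e^{-(f(X)-\mathbb Ef(X))}\le\frac\kappa2\operatorname{Var}f(X).$$

*(ii) For every $\theta\in\mathbb R^p$,*

$$\log\mathbb E\,e^{\theta^T(X-m)}\le\frac\kappa2\,\theta^T\Sigma\theta. \tag{4.2}$$

*(iii) Let $f$ be a polynomial of degree at most $k$, $k\ge1$, with values in a normed space. With $C_0=16e^3$, for every $r\ge2$,*

$$\big(\mathbb E\|f(X)\|^r\big)^{1/r}\le\big(C_0\sqrt{\kappa r}\big)^k\,\mathbb E\|f(X)\|.$$

*(iv) For convex polynomials $s$ of degree at most $2d$, these bounds hold with $\kappa=\kappa_d$. For every $p$ and $d$, no smaller constant works in (i) or (ii), even among sos-convex polynomials.*

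Since (i)-(iii) pass to linear images, they also hold for every marginal of $\mu$, however many variables are integrated out.

4.1. **Proof of (i) and (ii).** We may assume $\mathbb E_\mu f=0$. The function $f$ is bounded below by an affine function, so its negative part $f_-$ has a finite exponential moment. The bound $|e^{-\varepsilon f}-1+\varepsilon f|\le\frac12\varepsilon^2f^2e^{\varepsilon f_-}$ and dominated convergence then give

$$\log\mathbb E_\mu e^{-\varepsilon f}=\frac{\varepsilon^2}2\operatorname{Var}_\mu f+o(\varepsilon^2)\qquad(\varepsilon\downarrow0). \tag{4.3}$$

Fix $R>0$. Define a probability measure by $d\nu=Z_R^{-1}e^{-f}\mathbf 1_{\{|x|\le R\}}d\mu$, and put $\alpha=-\mathbb E_\nu f$. Then

$$\log Z_R=\alpha-\mathrm{KL}(\nu\|\mu).$$

Take the coupling from Theorem 3.1. Convexity of $f$ gives $-\mathbb Ef(X_\tau)\ge\tau\alpha$. We apply (4.1) to the law of $X_\tau$ with $g=-\kappa\tau f$, and then use (3.1) and (4.3):

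$$\kappa\tau^2\alpha\le\frac{\kappa\tau^2}{1-\tau}\mathrm{KL}(\nu\|\mu)+\frac{\kappa^2\tau^2}2\operatorname{Var}_\mu f+o(\tau^2).$$

Dividing by $\kappa\tau^2$ and letting $\tau\to0$ gives $\log Z_R\le\frac\kappa2\operatorname{Var}_\mu f$. Letting $R\to\infty$ proves (i). Part (ii) is the case $f(x)=-\theta^Tx$. $\square$

4.2. **Proof of (iii).** As in Nazarov et al. (2003), we apply the Remez inequality on a segment. It states that a real polynomial $Q$ of degree at most $k$ satisfies

$$\max_{[0,1]}|Q|\le(4/|J|)^k\sup_J|Q|$$

for every $J\subset[0,1]$ of Lebesgue measure $|J|>0$. Composing with a norming functional extends this to vector-valued $Q$.

Normalize so that $\mathbb E_\mu\|f\|=1$. We claim that

$$\mu\Big\{\|f\|>\big(C_0\sqrt{\kappa t/k}\big)^k\Big\}\le e^{-t}\qquad(t\ge k). \tag{4.4}$$

Call this set $E$, and suppose that $\mu(E)>e^{-t}$. Apply Theorem 3.1 to $\nu=\mu(\,\cdot\mid E)$, for which $\mathrm{KL}(\nu\|\mu)<t$. Put $\tau_0=\sqrt{k/(4\kappa t)}\le1/2$. For $\tau\le\tau_0$ we then have $\mathrm{KL}(X_\tau\|\mu)\le k/2$.

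By Markov's inequality, $E'=\{\|f\|>e^{3k}\}$ has $\mu(E')\le e^{-3k}$. Taking $g=3k\mathbf 1_{E'}$ in (4.1) gives

$$\mathbb P(X_\tau\in E')\le\frac{k/2+\log2}{3k}<\frac12\qquad(\tau\le\tau_0).$$

By Fubini's theorem, there is an outcome with $Y\in E$ for which $J=\{\tau\in[0,\tau_0]:X_\tau\notin E'\}$ has measure at least $\tau_0/2$. The Remez inequality for $\tau\mapsto f(X_\tau)$ gives

$$\|f(Y)\|\le(8/\tau_0)^ke^{3k}=\big(C_0\sqrt{\kappa t/k}\big)^k.$$

This contradicts $Y\in E$ and proves (4.4).

By (4.4), the variable $\zeta=k\|f(X)\|^{2/k}/(C_0^2\kappa)$ is stochastically dominated by $k$ plus a standard exponential variable. Its $L^{kr/2}$ norm is therefore at most $k+kr/2\le kr$, which is (iii). $\square$

4.3. **Proof of (iv).** The upper bounds follow from Proposition 2.3. For sharpness we show that (2.2) is necessary if (4.2) is to survive all linear tilts and temperatures. A related low-temperature limit is studied by Chewi and Stromme (2024).

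**Proposition 4.2.** *Let $s$ be convex and $C^2$, with $H=H_s(x_0)$ positive definite. Suppose that (4.2) holds, with a fixed $\kappa>0$, for each density proportional to $\exp(-\beta D_s(x,x_0))$, $\beta\ge1$. Then (2.2) holds at $x_0$ for every $w$.*

*Proof.* Translate so that $x_0=0$, and let $\varphi=D_s(\cdot,0)$. Taylor's formula and convexity give $\varphi(z)\ge c\min(|z|^2,|z|)$ for some $c>0$. The functions $\beta\varphi(z/\sqrt\beta)$ obey the same lower bound and converge to $z^THz/2$ as $\beta\to\infty$. By dominated convergence, the means and covariances satisfy $m_\beta\to0$ and $\beta\Sigma_\beta\to H^{-1}$, and $\int e^{-\beta\varphi}\le1$ for large $\beta$.

Apply (4.2) at $\beta\theta$ and divide by $\beta$. Bounding the integral below by its part over a small ball around $w$, and letting $\beta\to\infty$ and then the radius tend to zero, we obtain

$$\theta^Tw-\varphi(w)\le\frac\kappa2\theta^TH^{-1}\theta.$$

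The choice $\theta=Hw/\kappa$ gives $w^THw\le2\kappa\varphi(w)$. $\square$

Now take the univariate example of Proposition 2.3 in the variable $x_1$, and add $x_2^2+\dots+x_p^2$. The polynomials $\beta D_s(\cdot,0)$ are all sos-convex of degree at most $2d$. Proposition 4.2 with $w=e_1$ forces $\kappa\ge\kappa_d$. This completes the proof of Theorem 4.1. $\square$

4.4. **Log-Sobolev Inequalities.** For a measure $\mu$ with covariance $\Sigma$, let $A(\mu)$ be the least constant such that

$$\operatorname{Ent}_\mu(g^2):=\mathbb E_\mu\, g^2\log\frac{g^2}{\mathbb E_\mu g^2}\le2A(\mu)\,\mathbb E_\mu\nabla g^T\Sigma\nabla g$$

for all smooth compactly supported $g$. This constant is affine invariant. It is the usual log-Sobolev constant when $\mu$ is *isotropic*, meaning $m=0$ and $\Sigma=I$.

The dimension-free bound uses the following result, which is currently a preprint. We state its hypothesis in Laplace transform form. The usual definitions of the subgaussian parameter agree up to universal factors.

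**Theorem 4.3 (OpenAI (2026) Theorem 1.1).** *Let $\mu$ be a centered log-concave probability measure with a density on $\mathbb R^p$. If $\mathbb E_\mu e^{\theta^TX}\le e^{a^2|\theta|^2/2}$ for all $\theta$, then $\operatorname{Ent}_\mu(g^2)\le Ca^2\,\mathbb E_\mu|\nabla g|^2$ for all smooth compactly supported $g$.*

**Theorem 4.4.** *Let $s\in\mathcal G_\kappa$ with $e^{-s}$ integrable.*

*(i) Independently of Theorem 4.3, we have $A(\mu_s)\le C(\kappa+\log^2(2p))$.*

*(ii) Using Theorem 4.3, we have $A(\mu_s)\le C\kappa$.*

*(iii) The supremum of $A(\mu_s)$ over sos-convex polynomials of degree at most $2d$ is at least $\kappa_d$. Thus the bound $O(d^2)$ that (ii) gives for the family (1) has the optimal order.*

*Proof.* By Lemma 2.4 we may assume that $\mu=\mu_s$ is isotropic. Part (ii) follows from (4.2) and Theorem 4.3. Herbst's argument shows that (4.2) holds with $A(\mu)$ in place of $\kappa$, so (iii) follows from Theorem 4.1(iv).

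For (i), let $X\sim\mu$ and $Y=X+\sqrt\sigma G$, where $G$ is an independent standard Gaussian vector. Let $\rho=e^{-\psi}dy$ be the law of $Y$, so that $\psi$ is smooth and convex. Let $\mu^y$ be the law of $X$ given $Y=y$, with mean $m_y$ and covariance $\Sigma_y$. We use three published results.

(a) If $\mu$ is isotropic and log-concave and $\sigma\ge C\log^2(2p)$, then $\mathbb P(\|\Sigma_Y\|\le2)\ge3/4$. This is the operator norm bound for the covariance process of stochastic localization, taken at time $1/\sigma$ (Klartag and Lehec 2025).

(b) For any probability measure $\rho'$, the infimum of $\mathbb E\,D_\psi(Y',Y)$ over couplings $Y\sim\rho$, $Y'\sim\rho'$ is at most $\mathrm{KL}(\rho'\|\rho)$ (Bobkov and Ledoux 2000, Cordero-Erausquin 2017).

(c) Suppose that $\mu$ is log-concave, and that for every 1-Lipschitz $f$ there is a number $c_f$ with $\mu(|f-c_f|\ge r)\le4e^{-r^2/a^2}$ for all $r>0$. Then the log-Sobolev constant of $\mu$ is at most $Ca^2$ (Milman 2010).

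Choose $\sigma=\max\{4\kappa,C\log^2(2p)\}$, with $C$ as in (a).

*Growth of $\psi$.* The potential $s(x)+|x-y|^2/(2\sigma)$ of $\mu^y$ belongs to $\mathcal G_\kappa$. Expanding the Gaussian kernel and applying (4.2) to $\mu^y$ gives

$$D_\psi(y+w,y)=\frac{|w|^2}{2\sigma}-\log\mathbb E_{\mu^y}e^{w^T(X-m_y)/\sigma}\ge\frac{|w|^2}{2\sigma}-\frac{\kappa\,w^T\Sigma_yw}{2\sigma^2}.$$

Hence $D_\psi(y+w,y)\ge|w|^2/(4\sigma)$ for every $w$, provided that $\|\Sigma_y\|\le2$.

*Concentration of $\rho$.* Let $g$ be 1-Lipschitz with $\rho$-median $c$. Suppose that $\rho(g\ge c+r)>0$, and let $\rho'$ be $\rho$ conditioned on this event. By (a), with probability at least $1/4$ we have both $g(Y)\le c$ and $\|\Sigma_Y\|\le2$. In that case $|Y'-Y|\ge r$ under any coupling. So (b) gives

$$\rho(g\ge c+r)\le e^{-r^2/(16\sigma)}.$$

The same argument applies to $-g$.

*Concentration of $\mu$.* Let $f$ be 1-Lipschitz and put $g(y)=\mathbb E_{\mu^y}f$. The measure $\mu^y$ is $1/\sigma$-strongly log-concave. Therefore (Bakry et al. 2014)

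$$\operatorname{Var}_{\mu^y}f\le\sigma,\qquad\Sigma_y\preceq\sigma I,\qquad\mu^y(|f-g(y)|\ge r)\le2e^{-r^2/(2\sigma)}.$$

Since $\nabla g(y)=\operatorname{Cov}_{\mu^y}(f,X)/\sigma$, the first two bounds show that $g$ is 1-Lipschitz. Combining the tail bounds for $f(X)-g(Y)$ and $g(Y)-c$, we get

$$\mu(|f-c|\ge2r)\le4e^{-r^2/(16\sigma)}.$$

Now (c) gives $A(\mu)\le C\sigma$. $\square$

4.5. **Convex Bodies.** The class $\mathcal G_\kappa$ also contains powers of many classical norms. Let $S_q$ denote a space of real or complex matrices of any fixed size, with norm $(\operatorname{tr}|M|^q)^{1/q}$.

**Corollary 4.5.** *Let $U$ be uniform on the unit ball of a norm $\|\cdot\|$ on $\mathbb R^p$, and let $2\le q<\infty$. Then $U$ satisfies (4.2), with its own covariance and with*

*(i) $\kappa=\kappa_d$, if $\|x\|^{2d}$ is a polynomial;*

*(ii) $\kappa=q-1$, if the space is isometric to a finite-dimensional subspace of real $L_q$, or to a quotient of one;*

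*(iii) $\kappa=2(q-1)$, if the space is isometric to a subspace of $S_q$, or to a quotient of one.*

*By Theorem 4.3, the law of $U$ then has $A\le C\kappa$.*

*Proof.* We first show that $\|x\|^q\in\mathcal G_\kappa$. In case (i) we take $q=2d$ and use Proposition 2.3.

For (ii), let $\phi(t)=|t|^q$. Convexity of $r\mapsto r^{q/2}$ gives

$$|t+w|^q\ge|t|^q+\frac q2|t|^{q-2}(2tw+w^2).$$

Thus $D_\phi(t+w,t)\ge\frac q2|t|^{q-2}w^2$, and $\phi\in\mathcal G_{q-1}$ by Lemma 2.2. Integrating (2.1) handles subspaces of $L_q$, and Lemma 2.4(ii) handles their quotients.

For (iii), Hermitian dilation and Lemma 2.4 reduce the problem to $s(M)=\operatorname{tr}\phi(M)$ on Hermitian matrices. In an eigenbasis of $M$, its Hessian in the direction $W$ is

$$\sum_{i,j}\frac{\phi'(\lambda_i)-\phi'(\lambda_j)}{\lambda_i-\lambda_j}|W_{ij}|^2,$$

where the quotient means $\phi''(\lambda_i)$ if $\lambda_i=\lambda_j$. This formula holds for polynomials, and it extends to $\phi\in C^2$ by approximation on compact intervals. Each quotient is a value of $\phi''$ between $\lambda_i$ and $\lambda_j$, so it is at most $\phi''(\lambda_i)+\phi''(\lambda_j)$. The Hessian is therefore at most $2q(q-1)\operatorname{tr}(|M|^{q-2}W^2)$.

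On the other hand, $P\mapsto\operatorname{tr}P^{q/2}$ is convex on positive semidefinite matrices. Its tangent inequality at $M^2$, evaluated at $(M+W)^2$, gives

$$D_s(M+W,M)\ge\frac q2\operatorname{tr}(|M|^{q-2}W^2).$$

Hence $s\in\mathcal G_{2(q-1)}$.

It remains to pass to the ball. Let $X$ have density proportional to $e^{-\|x\|^q}$. The identity

$$e^{-\|x\|^q}=\int_0^\infty\mathbf 1_{\{\|x\|\le r\}}\,qr^{q-1}e^{-r^q}dr$$

shows that $X$ has the law of $RU$, for some $R>0$ independent of $U$. Put $r_0^2=\mathbb ER^2$. The odd moments of $\theta^TU$ vanish, and $\mathbb ER^{2j}\ge r_0^{2j}$ for every $j$. Comparing power series and using (4.2), we obtain

$$\mathbb E\,e^{r_0\theta^TU}\le\mathbb E\,e^{\theta^TX}\le\exp\Big(\frac\kappa2r_0^2\operatorname{Var}(\theta^TU)\Big).$$

Replacing $\theta$ by $\theta/r_0$ finishes the proof. $\square$

## 5. Statistical Properties of the Fitted Density

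We return to the estimation problem. Let $\mathcal C$ be the cone of sos-convex polynomials of degree at most $2d$, or the cone of all convex ones. The estimator minimizes

$$\ell(s)=\bar s+\log\int_{\mathbb R^p}e^{-s(x)}dx,\qquad\bar s=\frac1n\sum_{i=1}^ns(x_i),$$

over $s\in\mathcal C$. Let $\bar x$ be the sample mean, and let $S=\frac1n\sum_i(x_i-\bar x)(x_i-\bar x)^T$. The tails and the mixing rate of the fitted density can be bounded from $S$ and $d$ before any fitting is done.

**Theorem 5.1.** *Suppose that the data are not contained in a hyperplane. Then a minimizer $\hat s$ exists, and $\hat\mu=\mu_{\hat s}$ has the following properties.*

*(i) For all $\theta\in\mathbb R^p$,*

$$\log\mathbb E_{\hat\mu}\,e^{\theta^T(X-\bar x)}\le\frac{d(d+1)}4\,\theta^TS\theta.$$

*(ii) The Langevin diffusion $dZ_t=-S\nabla\hat s(Z_t)\,dt+(2S)^{1/2}dB_t$ satisfies*

$$\mathrm{KL}(Z_t\|\hat\mu)\le e^{-2t/A}\,\mathrm{KL}(Z_0\|\hat\mu),$$

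*with $A=C(d^2+\log^2(2p))$. Using Theorem 4.3, we may take $A=Cd^2$.*

*Proof.* For existence, take a minimizing sequence and normalize each term so that $\min s=0$. On the convex hull $C_n$ of the data we have $0\le s\le n\bar s$. Shrinking $C_n$ toward a minimum point of $s$ by the factor $(1+n\bar s)^{-1}$ gives a set on which $s\le1$. Hence

$$\ell(s)\ge\bar s-p\log(1+n\bar s)+\log\operatorname{Vol}(C_n)-1.$$

So $\bar s$ stays bounded, and the sequence is uniformly bounded on $C_n$. Since $C_n$ has nonempty interior, the coefficients are bounded. The cone $\mathcal C$ is closed, and Fatou's lemma shows that any limit point is a minimizer.

We next use the perturbation argument familiar from log-concave estimation (Dümbgen et al. 2011). If $f$ is a convex polynomial of degree at most two, then $\hat s+\varepsilon f\in\mathcal C$ for $\varepsilon\ge0$. Differentiating $\ell$ from the right at $\varepsilon=0$ gives $\mathbb E_{\hat\mu}f\le\bar f$. Thus $\hat\mu$ has mean $\bar x$ and covariance $\hat\Sigma\preceq S$.

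Part (i) now follows from Theorem 4.1. Theorem 4.4 gives

$$\operatorname{Ent}_{\hat\mu}(g^2)\le2A\,\mathbb E_{\hat\mu}\nabla g^TS\nabla g.$$

The expectation on the right is the Dirichlet form of the diffusion. Part (ii) is the standard entropy decay under a log-Sobolev inequality (Bakry et al. 2014, Theorem 5.2.1). $\square$

Theorem 4.1(i) also has a direct meaning for the likelihood. If $s\in\mathcal C$ has $\ell(s)<\infty$, then for every $f\in\mathcal C$,

$$\ell(s+f)\le\ell(s)+\big(\bar f-\mathbb E_{\mu_s}f\big)+\frac{\kappa_d}2\operatorname{Var}_{\mu_s}f.$$

In directions belonging to the cone, the local quadratic model of $\ell$ thus becomes a global upper bound once the Fisher information is multiplied by $\kappa_d$.

## 6. Conclusion

On all of $\mathbb R^p$, a bound on the degree of a convex polynomial exponent forces Gaussian tails at the scale of the covariance. The worst-case ratio of variance proxy to variance is exactly $d(d+1)/2$ in every dimension, for both convex and sos-convex exponents.

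Theorem 5.1 concerns the continuous-time sampler at the fitted density. It does not bound the cost of discretizing that sampler, or of the full stochastic gradient algorithm. A natural next question is whether $\mathbb E_{\mu_s}H_s\preceq C_d\Sigma^{-1}$ holds with a constant depending only on the degree. We leave this open, along with the exact constant in the log-Sobolev inequality.

## References

[1] Bakry, D., Gentil, I., and Ledoux, M., "Analysis and Geometry of Markov Diffusion Operators," *Springer, 2014*

[2] Barthe, F., Guédon, O., Mendelson, S., and Naor, A., "A Probabilistic Approach to the Geometry of the $\ell_p^n$-Ball," *Annals of Probability, 2005*

[3] Bizeul, P., "On the Log-Sobolev Constant of Log-Concave Measures," *arXiv preprint, 2023*

[4] Bobkov, S. and Ledoux, M., "From Brunn-Minkowski to Brascamp-Lieb and to Logarithmic Sobolev Inequalities," *Geometric and Functional Analysis, 2000*

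[5] Borell, C., "Diffusion Equations and Geometric Inequalities," *Potential Analysis, 2000*

[6] Boué, M. and Dupuis, P., "A Variational Representation for Certain Functionals of Brownian Motion," *Annals of Probability, 1998*

[7] Bourgain, J., "On the Distribution of Polynomials on High Dimensional Convex Sets," *Geometric Aspects of Functional Analysis, 1991*

[8] Carbery, A. and Wright, J., "Distributional and $L^q$ Norm Inequalities for Polynomials over Convex Bodies in $\mathbb R^n$," *Mathematical Research Letters, 2001*

[9] Chewi, S. and Stromme, A., "The Ballistic Limit of the Log-Sobolev Constant Equals the Polyak-Łojasiewicz Constant," *arXiv preprint, 2024*

[10] Cordero-Erausquin, D., "Transport Inequalities for Log-Concave Measures, Quantitative Forms, and Applications," *Canadian Journal of Mathematics, 2017*

[11] Cule, M., Samworth, R., and Stewart, M., "Maximum Likelihood Estimation of a Multi-Dimensional Log-Concave Density," *Journal of the Royal Statistical Society B, 2010*

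[12] Dadoun, B., Fradelizi, M., Guédon, O., and Zitt, P.-A., "Asymptotics of the Inertia Moments and the Variance Conjecture in Schatten Balls," *Journal of Functional Analysis, 2023*

[13] Dümbgen, L., Samworth, R., and Schuhmacher, D., "Approximation by Log-Concave Distributions, with Applications to Regression," *Annals of Statistics, 2011*

[14] Föllmer, H., "An Entropy Approach to the Time Reversal of Diffusion Processes," *Stochastic Differential Systems, Springer, 1985*

[15] Hu, W., Cytrynbaum, M., and Choe, Y.J., "Maximum Likelihood Estimation of a Multi-Dimensional Log-Concave Density through SOS-Convexity," *manuscript*

[16] Kannan, R., Lovász, L., and Simonovits, M., "Isoperimetric Problems for Convex Bodies and a Localization Lemma," *Discrete and Computational Geometry, 1995*

[17] Klartag, B., "Logarithmic Bounds for Isoperimetry and Slices of Convex Sets," *Ars Inveniendi Analytica, 2023*

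[18] Klartag, B. and Lehec, J., "Isoperimetric Inequalities in High-Dimensional Convex Sets," *Bulletin of the American Mathematical Society, 2025*

[19] Latała, R. and Wojtaszczyk, J., "On the Infimum Convolution Inequality," *Studia Mathematica, 2008*

[20] Lehec, J., "Representation Formula for the Entropy and Functional Inequalities," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 2013*

[21] Milman, E., "Isoperimetric and Concentration Inequalities: Equivalence under Curvature Lower Bound," *Duke Mathematical Journal, 2010*

[22] Nazarov, F., Sodin, M., and Volberg, A., "The Geometric Kannan-Lovász-Simonovits Lemma, Dimension-Free Estimates for the Distribution of the Values of Polynomials, and the Distribution of the Zeros of Random Analytic Functions," *St. Petersburg Mathematical Journal, 2003*

[23] OpenAI, "A Dimension-Free Logarithmic Sobolev Inequality for Subgaussian Log-Concave Measures," *preprint, github.com/openai/math, 2026*

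[24] Paouris, G. and Valettas, P., "A Gaussian Small Deviation Inequality for Convex Functions," *Annals of Probability, 2018*
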